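# On the Cost of Feedback Noise in Real-Time Communication

Claude

*Autonomous unpublished manuscript*

*Abstract*— We ask how much long-run distortion a real-time communication system loses when its passive feedback link makes symmetric errors with a small probability $\delta$. For finite alphabets and a stationary, irreducible, aperiodic Markov source, the loss is $O(\sqrt\delta)$ for every size of receiver memory. We determine the loss up to constant factors for a binary symmetric Markov source with correlation $\lambda\in(0,1)$, Hamming distortion, and a noisy Z-channel with erasure probability $\varepsilon$. For a receiver with $m\ge2$ states, it is of order $\sqrt\delta$ if $m=2$ or $\varepsilon=0$. Otherwise it is of order $\delta^{\alpha}(1+\ln(1/\delta)/m)^{2\alpha-1}$, uniformly in $3\le m\le\infty$, where $\alpha=\ln(\varepsilon\lambda)/\ln(\varepsilon^2\lambda)$. Thus every exponent in $[1/2,1)$ occurs. In the same systems, the optimal distortion of deterministic time-invariant receivers jumps at $\delta=0$ for every finite $m\geq 2$. The square-root law for two states persists on an open set of binary sources and channels. All lower bounds allow encoders with unlimited memory.

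## I. Problem Formulation

Consider the system of Mahajan and Teneketzis [1], operated over an infinite horizon. All alphabets are finite. The source $\{X_t\}$ is a stationary, irreducible, aperiodic Markov chain. At stage $t$ the encoder sends $Z_t$ through a forward discrete memoryless channel $W$. The output $Y_t$ reaches the receiver. It also enters an independent backward discrete memoryless channel $Q$, which delivers $\tilde Y_t$ to the encoder. A *design* is a sequence of deterministic rules
$$Z_t=f_t(X^t,\tilde Y^{t-1}),\qquad \hat X_t=g_t(Y_t,M_{t-1}),\qquad M_t=l_t(Y_t,M_{t-1}), \tag{1}$$
where $X^t=(X_1,\dots,X_t)$ and $M_0$ is fixed. The memory $M_t$ has $m$ states. The value $m=\infty$ stands for the unrestricted memory $M_t=Y^t$.

For a bounded sequence write
$$\langle x_t\rangle:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T x_t .$$
This operation is monotone, subadditive and shift invariant. Given a distortion function $\rho$ with values in $[0,\rho_{\max}]$, the performance of a design is $\mathcal J:=\langle \mathbb E\rho(X_t,\hat X_t)\rangle$. Let $D_m(Q)$ be the infimum of $\mathcal J$ over all designs.

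Let $Q_\delta$ be the backward channel that reproduces its input with probability $1-\delta$ and otherwise outputs a uniformly chosen different letter. We always take $\delta\le1/2$.

*Problem 1:* Determine the behavior, as $\delta\to0$, of the cost of feedback noise
$$\Delta_m(\delta):=D_m(Q_\delta)-D_m(Q_0). \tag{2}$$
How does it depend on $m$, and what changes if the receiver must be time invariant?

The optimality equations of [1] characterize optimal designs but do not evaluate (2). That paper also remarks, without proof, that decentralization makes optimal infinite-horizon designs non-stationary. With noiseless feedback, the structure of optimal codes is known [2], stationary codes are optimal and codes restarted every $L$ stages lose $O(1/L)$ [3], and sliding-window codes are near optimal under a stability condition [4]. Finite-state systems are studied in [5], and the advantage of time-varying memory is classical in hypothesis testing [6], [7].

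Loss of synchronization under noisy feedback is a known obstacle in variable-length channel coding [8]. Recent work on unreliable acknowledgments treats packet scheduling for linear systems [9], and gives sufficient conditions for time-invariant policies to be optimal when the transmitter sees the receiver's actions [10]. To our knowledge, the order of (2) has not been determined for any finite-alphabet system in which feedback helps.

The main contribution of this paper is a converse that gives this order for a family of binary systems and every memory size $m\geq2$ (Theorem 2). It shows that a general square-root upper bound (Theorem 1) is sharp, and that one extra memory state can change the exponent. For the same family we prove a quantitative form of the non-stationarity asserted in [1] (Theorem 3). We also show that the two-state law survives perturbation of the source and the binary channel (Theorem 4).

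Section II introduces the family and two elementary lemmas. Section III derives structural properties of nearly optimal designs. Section IV proves the four theorems, and Section V concludes.

## II. Some Preliminaries

### A. The On–Off System

*Definition 1:* Fix $p\in(0,1/2)$, $\varepsilon\in[0,1)$ and $s\in(0,1-\varepsilon)$, and put
$$\lambda:=1-2p,\qquad a:=1-s,\qquad b:=1-\varepsilon-s.$$
The *on–off system* has Hamming distortion and the following source and forward channel.

1. The source is $X_t=V_tX_{t-1}\in\{\pm1\}$, where $X_0$ is uniform and the $V_t$ are i.i.d. with $\Pr(V_t=-1)=p$.
2. The channel input is $Z_t\in\{0,1\}$. The noise $N_t$ takes the values *pass*, *drop* and *erase* with probabilities $s$, $b$ and $\varepsilon$. The output $Y_t$ is then $Z_t$, $0$ and $\mathsf e$, respectively.

When $\varepsilon=0$ the letter $\mathsf e$ is omitted, so $W$ is a Z-channel and $Q_\delta$ is a binary symmetric channel. Identifying $\mathsf e$ with $2$, we write $\tilde Y_t=Y_t+\tilde N_t$ modulo the size of the output alphabet $\mathcal Y$. Then $\Pr(\tilde N_t=0)\ge1/2$ and $\Pr(\tilde N_t=-1)\ge\delta/2$.

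The letters $c,C$ denote positive constants that depend only on $(p,s,\varepsilon)$ and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$. We fix $c_1:=\min\{sp,b,\varepsilon\}$, with $\varepsilon$ omitted if it is zero.

The *toggle rule* reverses the receiver's estimate when $Y_t=1$ and keeps it otherwise. With noiseless feedback the encoder can send $1$ exactly when $X_t$ differs from the previous estimate. We call this the *toggle design*. Its error probability obeys $d_t=a(p+\lambda d_{t-1})$, so its performance is
$$D^*:=\frac{ap}{1-a\lambda}. \tag{3}$$

### B. A One-Stage Inequality

Consider one use of the forward channel of the on–off system, with $X\in\{\pm1\}$ and the input $Z$ jointly distributed in any way. Fix a sign $\sigma$ and put
$$q:=\Pr(X\ne\sigma),\qquad \gamma:=1-2q,\qquad \zeta:=\Pr\big(Z\ne\mathbf 1\{X\ne\sigma\}\big).$$
For $F\subseteq\mathcal Y$, let $S=-\sigma$ if $Y\in F$ and $S=\sigma$ otherwise. Define the *regret* $R(F):=\Pr(S\ne X)-aq$.

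*Lemma 1:* We have $R(\{1\})=s\zeta$. If $p\le q\le1/2$, then also

1. $R(F)\ge c_1\gamma\ge0$ for every $F\ne\{1\}$;
2. $\mathbb E[XS;\,Y=y]\ge sp-2R(F)$ for every $F$ and each $y\in\{0,1\}$.

*Proof.* Put $v_y:=\mathbb E[\sigma X;\,Y=y]$. Then
$$v_1=s(\zeta-q),\qquad v_{\mathsf e}=\varepsilon\gamma,\qquad v_0=(1-\varepsilon)\gamma-v_1,$$
and $R(F)=sq+\sum_{y\in F}v_y$. Hence
$$\begin{aligned}R(\emptyset)&=sq, & R(\{1\})&=s\zeta,\\ R(\{0\})&=b\gamma+s(1-\zeta), & R(\{0,1\})&=sq+(1-\varepsilon)\gamma .\end{aligned}$$
Adding $\mathsf e$ to $F$ adds $\varepsilon\gamma$. This proves the identity and part 1.

For part 2, note that $\mathbb E[XS;\,Y=y]=R(F\triangle\{y\})-R(F)$. Both regrets are nonnegative. One of the two sets contains an even number of the letters $0,1$, and its regret is at least $sp$. Thus $R(F\triangle\{y\})\ge sp-R(F)$. □

### C. The Encoder's Belief about a Parity

The next lemma holds for any source on $\{\pm1\}$ and any forward channel with inputs $0,1$ whose outputs include $0,1$. The backward channel is $Q_\delta$. Put $c_2:=\min\{W(0|1),W(1|1)\}$.

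*Lemma 2:* Fix a design and $n<t$. Let $U$ be a $\pm1$-valued function of $Y^n$. Let $U_t$ result from applying the toggle rule to $U$ along $Y_{n+1},\dots,Y_{t-1}$, and let $K_t:=\sum_{n<\tau<t}Z_\tau$. Then
$$\Pr\big(Z_t\ne\mathbf 1\{X_t\ne U_t\}\,\big|\,X^t,\tilde Y^{t-1},Y^n\big)\ge\tfrac12\big[1-(1-c_2\delta)^{K_t}\big]. \tag{4}$$

*Proof.* The probability of $(x^t,y^{t-1},\tilde y^{t-1})$ is $\Pr(x^t)\prod_{\tau<t}W(y_\tau|z_\tau)Q_\delta(\tilde y_\tau|y_\tau)$, and the inputs are functions of $(x^t,\tilde y^{t-1})$. So the $Y_\tau$ are conditionally independent given the encoder's observations.

If $Z_\tau=1$, each of the values $Y_\tau=0$ and $Y_\tau=1$ has conditional probability at least $c_2\delta/2$. The conditional mean of $U_t$ therefore has modulus at most $(1-c_2\delta)^{K_t}$. The event in (4) says that $U_t$ takes one particular value determined by $(X_t,Z_t)$. □

## III. Structural Results

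In this section we fix an arbitrary design for the on–off system with backward channel $Q_\delta$. We show that its receiver must sometimes depart from the toggle rule, and we bound the cost of those departures.

### A. Regret and Regular Nodes

*Definition 2:* A *node* is a pair $(t,u)$, where $t\ge0$ and $u$ is a memory state. Let $\sigma_t(u)$ be the sign of $\mathbb E[X_t;\,M_t=u]$, taken as $+1$ at zero. Put
$$S_t:=\sigma_t(M_t),\qquad d_t:=\Pr(S_t\ne X_t),\qquad w(t,u):=\mathbb E[X_tS_t;\,M_t=u]\ge0 .$$
The node is *regular* if $\{y:\sigma_{t+1}(l_{t+1}(y,u))\ne\sigma_t(u)\}=\{1\}$.

Suppose $(t-1,M_{t-1})$ is regular. Then stage $t$ is *nominal* if $Z_t=\mathbf 1\{X_t\ne S_{t-1}\}$, and is a *slip* otherwise. A stage that starts from an irregular node is neither.

Apply Lemma 1 conditionally on $M_t=u$, with $X=X_{t+1}$, $\sigma=\sigma_t(u)$ and $S=S_{t+1}$. Here $q\in[p,1/2]$ and $\gamma\Pr(M_t=u)=\lambda w(t,u)$. Let $r(t,u)\ge0$ be the regret multiplied by $\Pr(M_t=u)$; it is zero at nodes of probability zero. Then
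$$r_{t+1}:=\sum_u r(t,u)=d_{t+1}-a(p+\lambda d_t), \tag{5}$$
$$\Pr(\text{stage }t\text{ is a slip})\le \frac{r_t}{s},\qquad \sum_{u:\,(t,u)\text{ irregular}}w(t,u)\le\frac{r_{t+1}}{c_1\lambda}. \tag{6}$$
Define
$$r:=\langle r_t\rangle,\qquad \xi:=\big\langle\Pr((t,M_t)\text{ is irregular})\big\rangle .$$

*Lemma 3:* Every design satisfies
$$\mathcal J-D^*\ge \frac{a\lambda}{1-a\lambda}\,r\ge 0.$$
In particular, $D_m(Q_0)=D^*$ for $2\le m\le\infty$.

*Proof.* Lemma 1 with $S=\hat X_{t+1}$ gives $\Pr(\hat X_{t+1}\ne X_{t+1})\ge a(p+\lambda d_t)$. Hence $\mathcal J-D^*\ge a\lambda(\langle d_t\rangle-D^*)$. Summing (5) gives $r=(1-a\lambda)(\langle d_t\rangle-D^*)$. The toggle design attains $D^*$ with two states when $\delta=0$. □

### B. Irregular Nodes Are Necessary

The next proof splices the encoder's view of one sample path with the receiver's view of another. This is the rectangle argument of communication complexity [11]. Here a single feedback error makes the two views consistent.

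*Lemma 4:* There is $c>0$ such that, if $\delta>0$ and $\xi+r\le c$, then
$$r(\xi+r)\ge c\,\delta. \tag{7}$$

*Proof.* Let $\nu_j$ be the probability that stage $j$ is not nominal. By (6), $\langle\nu_j\rangle\le\xi+r/s$.

Fix $1\le\tau<t$, and let $\omega$ denote a realization of $X_0$ and $(V_j,N_j,\tilde N_j)_{j\le t}$. Let $B$ be the event that stage $\tau$ is nominal, $Z_\tau=1$, $N_\tau=\text{pass}$ and $\tilde N_\tau=0$. Since $\Pr(X_\tau\ne S_{\tau-1})\ge p$, we have $\Pr(B)\ge s(p-\nu_\tau)/2$.

For $\omega\in B$ define two modifications. Both reverse $V_{\tau+1}$. In addition, $\omega'$ has $N_\tau=\text{drop}$, while $\omega''$ has $\tilde N_\tau=-1$. Thus:

| Path | $Y_\tau$ | $\tilde Y_\tau$ | Source at $j>\tau$ |
|---|---|---|---|
| $\omega$ | 1 | 1 | $X_j(\omega)$ |
| $\omega'$ | 0 | 0 | $-X_j(\omega)$ |
| $\omega''$ | 1 | 0 | $-X_j(\omega)$ |

Both maps are injective on $B$, and
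$$\Pr(\omega')\ge bp\Pr(\omega),\qquad \Pr(\omega'')\ge\tfrac12\delta p\Pr(\omega). \tag{8}$$
Let $G_\tau$ consist of those $\omega\in B$ for which stages $\tau+1,\dots,t$ are nominal under both $\omega$ and $\omega'$. The first inequality in (8) and a union bound give
$$\Pr(G_\tau)\ge \frac{sp}2-C\sum_{j=\tau}^t\nu_j. \tag{9}$$

Take $\omega\in G_\tau$. Regularity at time $\tau-1$ gives $S_\tau(\omega')=-S_\tau(\omega)$. Suppose that the two paths have opposite values of $S_{j-1}$, where $\tau<j\le t$. Their sources are also opposite and stage $j$ is nominal on both. So they have the same $Z_j$, hence the same $Y_j$ and $\tilde Y_j$, and hence opposite values of $S_j$. By induction, $\omega$ and $\omega'$ share $(Z_j,Y_j,\tilde Y_j)$ for all $\tau<j\le t$.

Now consider $\omega''$. At stage $\tau+1$ the encoder has the same observations as under $\omega'$, so it sends the common input and produces the common outputs. By induction this continues through stage $t$. The receiver therefore sees exactly what it sees under $\omega$. It visits the same regular nodes and has the same signs $S_j$, while the source is reversed. Consequently, under $\omega''$, stages $\tau+1,\dots,t$ are all slips and stage $\tau$ is nominal.

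This last property identifies $\tau$, so the images of the sets $G_\tau$ are disjoint. Summing (8) and (9) over $t-L\le\tau<t$ and using (6) gives, for $t>L$,
$$\frac{r_t}{s}\ge\frac{\delta p}{2}\,L\Big(\frac{sp}2-C\sum_{j=t-L}^t\nu_j\Big).$$
Averaging over $t$ yields
$$r+C\delta L^2(\xi+r)\ge c\,\delta L\qquad\text{for every }L\ge1 .$$
In particular $\xi+r>0$. Take $L=\lfloor c/(2C(\xi+r))\rfloor$, which is at least $1$ when $\xi+r$ is small. Then $r\ge c\delta L/2$, and (7) follows with a smaller constant. □

### C. Irregular Nodes Are Costly

By (6), a departure from the toggle rule is cheap only when the receiver knows little about the source. In a good design this requires a long run of erasures, and a small memory cannot follow many such runs at once.

*Lemma 5:* Let $\mathcal B$ be a set of nodes containing all irregular nodes. Put
$$w_t^{\mathcal B}:=\sum_{u:\,(t,u)\in\mathcal B}w(t,u),\qquad \phi_k:=\varepsilon^k\min\{1,m/k\}.$$
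Then, for every integer $k\ge1$,
$$\big\langle\Pr((t,M_t)\in\mathcal B)\big\rangle\le C\lambda^{-k}\big(r+\langle w_t^{\mathcal B}\rangle\big)+C\phi_k. \tag{10}$$
In particular, by (6),
$$\xi\le C\lambda^{-k}r+C\phi_k. \tag{11}$$

*Proof.* Consider nodes with $0\le t\le T$. The *erasure path* from a node follows the edges $(t,u)\to(t+1,l_{t+1}(\mathsf e,u))$. Let $h(t,u)$ be the number of steps it takes to reach $\mathcal B$, with $h=\infty$ if it does not do so by time $T$. If $\varepsilon=0$, define these edges arbitrarily and use $0^0=1$. Put
$$\chi:=(\varepsilon\lambda)^h,\qquad \mu(t,u):=\Pr(M_t=u,\,Y_t\ne\mathsf e),$$
with $\mu(0,u):=\Pr(M_0=u)$.

We first bound $\sum\mu\chi$. Let $\Phi_t:=\sum_u\chi(t,u)w(t,u)\in[0,1]$. Then
$$\Phi_{t+1}=\sum_{u,y}\chi\big(t+1,l_{t+1}(y,u)\big)\,\mathbb E[X_{t+1}S_{t+1};\,M_t=u,\,Y_{t+1}=y].$$

For $y=\mathsf e$ the expectation is $\pm\varepsilon\lambda w(t,u)$, with the plus sign at regular nodes. This term therefore equals $\chi(t,u)w(t,u)$ outside $\mathcal B$. Inside $\mathcal B$ it is at least $-w(t,u)=\chi(t,u)w(t,u)-2w(t,u)$.

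For $y\in\{0,1\}$, part 2 of Lemma 1 bounds the expectation below by $sp\Pr(M_t=u,Y_{t+1}=y)-2r(t,u)$. Hence
$$\Phi_{t+1}\ge\Phi_t-2w_t^{\mathcal B}-4r_{t+1}+sp\sum_u\mu(t+1,u)\chi(t+1,u).$$
Summing over $t$ gives
$$\sum_{t,u}\mu(t,u)\chi(t,u)\le C\Big(1+\sum_{t<T}\big(w_t^{\mathcal B}+r_{t+1}\big)\Big). \tag{12}$$

Next, decompose each visit to $\mathcal B$ according to the last unerased stage, or time $0$ if there is none. Erasures are independent of the past, so
$$\sum_{t\le T}\Pr((t,M_t)\in\mathcal B)\le\frac1{1-\varepsilon}\sum_{t,u}\mu(t,u)\,\varepsilon^{h(t,u)}. \tag{13}$$
The terms with $h<k$ satisfy $\varepsilon^h\le\lambda^{-k}\chi$ and are controlled by (12).

Group the terms with $k\le h<\infty$ by their *arrival time* $t+h(t,u)$. Since $\sum_u\mu(t,u)\le1$, each group contributes at most $\sum_{j\ge k}\varepsilon^j=\varepsilon^k/(1-\varepsilon)$. There are at most $T+1$ groups.

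Moreover, the erasure path from any member of a group passes through $k$ nodes with $h=k,\dots,1$, all having that group's arrival time. A node has only one arrival time, so different groups use disjoint sets of such nodes. There are thus at most $m(T+1)/k$ groups, and their total contribution is at most $C(T+1)\phi_k$. Divide (13) by $T$ and let $T\to\infty$. □

*Lemma 6:* If $\varepsilon=0$ or $m=2$, then $\xi\le Cr$.

*Proof.* For $\varepsilon=0$ use (11) with $k=1$. Let $m=2$. Since $\mathbb EX_t=0$, both nodes at time $t$ have $w(t,u)=1/2-d_t$. By (5), $d_t\le r_t+a/2$ for $t\geq1$, so $w(t,u)\ge s/2-r_t$. If either node is irregular, (6) gives $r_{t+1}\ge c_1\lambda(s/2-r_t)$, and therefore $r_t+r_{t+1}\ge c$. Average over $t$. □

## IV. Determining the Cost of Feedback Noise

### A. An Upper Bound for All Systems

For two backward channels let
$$\eta(Q',Q):=\min_G\max_y\big\|(Q'G)(\cdot|y)-Q(\cdot|y)\big\|_{\rm TV},$$
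where $Q'G$ is $Q'$ followed by a channel $G$ and total variation takes values in $[0,1]$. This is Le Cam's deficiency [12]. Let $\kappa<\infty$ be the largest expected meeting time of two independent copies of the source, over all pairs of initial states.

*Theorem 1:* For every system of Section I and every $m\le\infty$,
$$D_m(Q')\le D_m(Q)+\rho_{\max}\sqrt{2\kappa\,\eta(Q',Q)}. \tag{14}$$
In particular, $0\le\Delta_m(\delta)\le\rho_{\max}\sqrt{2\kappa\delta}$.

The proof uses the simulated source and periodic restarts of Wood, Linder and Yüksel [3]. For $m=\infty$ and $Q=Q_0$, the square-root order also follows quickly from their $O(1/L)$ bound.

*Proof.* Write $\eta=\eta(Q',Q)$. Fix $L\ge1$, a number $D>D_m(Q)$, and a design for $Q$ with $\mathcal J<D$. For some $n\ge1$, stages $n+1,\dots,n+L$ have total expected distortion at most $LD$. The same holds conditionally on some realization $(x^n,\tilde y^n,u)$ of $(X^n,\tilde Y^n,M_n)$.

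We build a design for $Q'$ in blocks of length $L$. In each block the receiver starts from $u$ and applies the rules of stages $n+1,\dots,n+L$. The encoder simulates a copy of the source whose preceding state is $x_n$. This copy evolves independently of the true source until they meet, and equals it afterwards. The encoder passes its feedback through a minimizing $G$. It applies the original encoding rules to the simulated source and processed feedback, prefixed by $(x^n,\tilde y^n)$.

The two sources differ in at most $\kappa$ stages per block on average. The processed feedback can be coupled with feedback through $Q$ so that a disagreement precedes stage $j$ of the block with probability at most $(j-1)\eta$. The distortion per stage is therefore at most
$$D+\rho_{\max}\Big(\frac\kappa L+\frac{(L-1)\eta}2\Big).$$
The source is stationary, so the encoder's private randomness can be fixed at one favorable value for all blocks. Take $L=\max\{1,\lceil\sqrt{2\kappa/\eta}\,\rceil\}$, or let $L\to\infty$ if $\eta=0$, and let $D\downarrow D_m(Q)$.

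Finally, $\eta(Q_\delta,Q_0)\le\delta$ and $\eta(Q_0,Q_\delta)=0$. □

### B. The Exact Order for the On–Off System

*Theorem 2:* For every on–off system there is $\delta_0>0$ such that the following hold for $0<\delta\le\delta_0$ and $2\le m\le\infty$. Neither $\delta_0$ nor the implied constants depend on $m$.

1. If $\varepsilon=0$ or $m=2$, then $\Delta_m(\delta)\asymp\sqrt\delta$.
2. If $\varepsilon>0$ and $m\ge3$, then
$$\Delta_m(\delta)\asymp\delta^{\alpha}\Big(1+\frac{\ln(1/\delta)}m\Big)^{2\alpha-1},\qquad \alpha:=\frac{\ln(\varepsilon\lambda)}{\ln(\varepsilon^2\lambda)}. \tag{15}$$

*Proof.* In part 1, Lemmas 4 and 6 show that every design has $r\ge c$ or $r^2\ge c\delta$. Lemma 3 and Theorem 1 complete this case.

For part 2, let $k$ be the least positive integer with $\phi_k^2\lambda^k\le\delta$. We have $\phi_1=\varepsilon$ and $\varepsilon/2\le\phi_{i+1}/\phi_i\le\varepsilon$. So for small $\delta$, uniformly in $m$,
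$$\phi_k^2\lambda^k\asymp\delta,\qquad k\asymp\ln(1/\delta),\qquad k\delta\le1/2. \tag{16}$$
Put $\Lambda:=\max\{1,k/m\}$. Then $(\varepsilon^2\lambda)^k\asymp\delta\Lambda^2$, and
$$\phi_k\lambda^k=\frac{(\varepsilon^2\lambda)^{k\alpha}}{\Lambda}\asymp\delta^\alpha\Lambda^{2\alpha-1}.$$
It remains to show that $\Delta_m(\delta)\asymp\phi_k\lambda^k$.

*Lower bound.* By Lemma 3 we need only consider designs with $r\le\phi_k\lambda^k$. For these, (11) gives $\xi+r\le C\phi_k$, which tends to zero with $\delta$. Lemma 4 and (16) now give $r\ge c\delta/\phi_k\ge c\phi_k\lambda^k$.

*Construction.* Put $j:=\min\{m-2,k\}$ and $t_i:=\lfloor ik/j\rfloor$ for $i\ge0$. Note that $t_{i+j}=t_i+k$ and $(j/k)\varepsilon^k\asymp\phi_k$. Call $\{t_i+1,\dots,t_i+k\}$ a *window*. The receiver starts at $+1$ and follows the toggle rule. At the end of any window whose outputs were all erased, it resets its estimate to $+1$.

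This requires only $j+2\le m$ states. While its estimate is $-1$, the receiver stores the number of unfinished windows that have begun and have been erased so far. This number lies in $\{0,\dots,j\}$. The windows counted are the most recently opened ones, so the number and the time determine the update. While its estimate is $+1$, the receiver needs no count: a reset has no effect, and the estimate can change only on the output $1$, which makes the count zero.

The encoder runs a copy of this receiver on the feedback, obtaining estimates $\tilde X_t$. It sends $Z_t=\mathbf 1\{X_t\ne\tilde X_{t-1}\}$.

*Performance.* Let $\hat X_t^-$ be the estimate after toggling and before any reset. The identity in Lemma 1 gives
$$\Pr(\hat X_t^-\ne X_t)=a\big(p+\lambda\Pr(\hat X_{t-1}\ne X_{t-1})\big)+s\Pr(\tilde X_{t-1}\ne\hat X_{t-1}).$$
Consequently,
$$(1-a\lambda)(\mathcal J-D^*)\le\big\langle\Pr(\hat X_t\ne X_t)-\Pr(\hat X^-_t\ne X_t)\big\rangle+s\big\langle\Pr(\tilde X_t\ne\hat X_t)\big\rangle. \tag{17}$$

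Suppose a window ends at $t$. It is fully erased with probability $\varepsilon^k$. Given this event, $X_t$ is uniform and $\hat X^-_t$ is a function of $Y^{t-k}$, so the conditional mean of $X_t\hat X_t^-$ is at most $\lambda^k$. The reset thus raises the error probability by at most $(\varepsilon\lambda)^k/2$. Windows end with frequency $j/k$, so the first term in (17) is at most $C\phi_k\lambda^k$.

For the second term, call stage $t$ *clean* if $N_t=\text{erase}$ and $\tilde N_t=0$. After a window of clean stages both machines are in the same state, and they agree until the next feedback error. Hence $\tilde X_t\ne\hat X_t$ requires a feedback error at some $\tau\le t$ with no clean window inside $(\tau,t]$.

In any interval of $2k$ stages, exactly $j$ of the $t_i$ lie in the first half. The corresponding events "stage $t_i$ is not clean and the next $k$ stages are clean" are disjoint. Each has probability at least $(1-\varepsilon)\varepsilon^k/2$, because $k\delta\le1/2$. The interval therefore contains a clean window with probability at least $\pi_0:=j(1-\varepsilon)\varepsilon^k/2$. By independence,
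$$\Pr(\tilde X_t\ne\hat X_t)\le\delta\sum_{n\ge0}(1-\pi_0)^{\lfloor n/(2k)\rfloor}=\frac{2k\delta}{\pi_0}\le\frac{C\delta}{\phi_k}.$$
By (16) this is at most $C\phi_k\lambda^k$. □

For fixed $\lambda$, the exponent $\alpha$ ranges over $(1/2,1)$ as $\varepsilon$ ranges over $(0,1)$. Theorems 1 and 2 therefore give the following.

*Corollary 1:* For $\alpha\in(0,1)$, there is a system as in Section I with $\Delta_\infty(\delta)=\Theta(\delta^\alpha)$ if and only if $\alpha\ge1/2$.

### C. Time-Invariant Receivers

Let $D^{\rm ti}_m(\delta)$ be the infimum of $\mathcal J$, with backward channel $Q_\delta$, over designs in which $g_t$ and $l_t$ do not depend on $t$. The encoder remains arbitrary.

*Theorem 3:* For every on–off system and $2\le m<\infty$, we have $D_m^{\rm ti}(0)=D^*$, whereas
$$\inf_{0<\delta\le1/2}D^{\rm ti}_m(\delta)\ge D^*+e^{-Cm},\qquad \limsup_{\delta\downarrow0}D^{\rm ti}_m(\delta)\le D^*+Ce^{-cm}. \tag{18}$$

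*Proof.* The toggle design is time invariant, which settles $\delta=0$.

For the upper bound, let the receiver toggle and reset to $+1$ whenever its last $k=m-1$ outputs are all $0$. It stores the run length only while its estimate is $-1$, so $m$ states suffice. The encoder again runs a copy, and (17) applies.

Given the past, $Y_t=1$ has probability at least $sp$. The first term in (17) is thus at most $(1-sp)^k$. Any $k$ consecutive stages with $N_t=\text{drop}$ and $\tilde N_t=0$ synchronize the two machines. The second term is thus at most $\delta k(2/b)^k$, which vanishes with $\delta$.

For the lower bound, fix $\delta>0$ and a design with a time-invariant receiver, and put $\mathcal E:=\mathcal J-D^*$. Call stage $t\ge2$ *faulty* if $Z_t\ne\mathbf 1\{X_t\ne\hat X_{t-1}\}$ or if $\hat X_t$ does not follow from $\hat X_{t-1}$ by the toggle rule. Let $\psi:=\langle\Pr(t\text{ is faulty})\rangle$. We bound $\psi$ from both sides.

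*Upper bound on $\psi$.* Apply Section III to the design that has the same encoder and estimates but stores all of $Y^t$. Let $\mathcal B$ consist of its irregular nodes and the nodes where $\hat X_t\ne S_t$. At time $t$, the total $w$-weight of the latter nodes is $\Pr(\hat X_t\ne X_t)-d_t$. Also $d_t\ge D^*$, by (5) and induction from $d_0=1/2$. Hence Lemma 3 and (6) give $r+\langle w_t^{\mathcal B}\rangle\le C\mathcal E$.

A faulty stage is a slip, or it begins or ends in $\mathcal B$. By (6) and (10),
$$\psi\le C(\lambda^{-k}\mathcal E+\varepsilon^k)\qquad\text{for all }k\ge1 .$$
Choose $k$ with $\lambda^k\asymp\sqrt{\mathcal E}$, or let $k\to\infty$ if $\mathcal E=0$. For some $\beta=\beta(p,\varepsilon)>0$ this gives
$$\psi\le C\mathcal E^\beta. \tag{19}$$

*Lower bound on $\psi$.* Return to the original receiver. The pair $A_t=(M_t,\hat X_t)$ evolves as an automaton with at most $2m$ states. Let $\mathcal K$ be the set of states from which the estimate obeys the toggle rule along every output word. The automaton never leaves $\mathcal K$. Let $\pi$ be the probability that it ever enters $\mathcal K$.

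First, fix $n\geq1$. Let $E=\{A_n\in\mathcal K\}$, and let $H$ be the event that $Z_t=1$ infinitely often. Lemma 2 with $U=\hat X_n$, together with bounded convergence, gives $\psi\ge\Pr(E\cap H)/2$. On $E\setminus H$, the input is eventually $0$ and the estimate is eventually constant. By the ergodic theorem for the source, half of the stages are then faulty almost surely, so $\psi\ge\Pr(E\setminus H)/2$. Letting $n\to\infty$ yields
$$\psi\ge\pi/4. \tag{20}$$

Second, from each state outside $\mathcal K$, some word of length at most $2m$ violates the toggle rule. Suppose $A_t\notin\mathcal K$. Using the same source and noise, consider the comparison process in which all inputs after time $t$ are $\mathbf 1\{X_\tau\ne\hat X_{\tau-1}\}$. There every output letter has conditional probability at least $c_1$, so the violating word occurs with probability at least $c_1^{2m}$.

On that event the actual process either produces the word or first departs from the comparison inputs. In both cases one of stages $t+1,\dots,t+2m$ is faulty. Therefore
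$$2m\psi\ge(1-\pi)c_1^{2m}. \tag{21}$$
By (20) and (21), $\psi\ge c_1^{2m}/(8m)$. Now (19) gives $\mathcal E\ge e^{-Cm}$. □

A receiver with $m$ states and period $P$ is a time-invariant receiver with $mP$ states. Combining Theorems 1 and 3 gives the following.

*Corollary 2:* For every on–off system there is $C$ with this property. If $m\ge2$ and $0<\delta<e^{-CmP}$, some time-varying two-state receiver, with a suitable encoder, strictly outperforms every design whose receiver has $m$ states and period $P$.

### D. Stability of the Square-Root Law

For two memory states, neither the symmetry of the source nor the zero entry of the Z-channel is essential.

*Theorem 4:* Fix an on–off system with $\varepsilon=0$. There is $\eta>0$ such that $\Delta_2(\delta)\asymp\sqrt\delta$ for $0<\delta\le1/2$, under Hamming distortion, for every stationary binary Markov source and binary-input, binary-output forward channel whose transition probabilities are within $\eta$ of that system's.

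*Proof.* Theorem 1 gives the upper bound. In the perturbed system, the toggle design with noiseless feedback makes $(X_t,\hat X_t)$ an irreducible four-state chain. Let $D'\ge D_2(Q_0)$ be its stationary error probability. Let $\Psi$ solve its Poisson equation
$$\Psi(x,\sigma)+D'=\mathbb E\big[\mathbf 1\{X_{t+1}\ne\hat X_{t+1}\}+\Psi(X_{t+1},\hat X_{t+1})\,\big|\,X_t=x,\hat X_t=\sigma\big] \tag{22}$$
with $\Psi(+1,+1)=0$. Without perturbation, $D'=D^*$ and $\Psi=\theta\mathbf 1\{x\ne\sigma\}$, where $\theta:=a\lambda/(1-a\lambda)$. The linear system is nonsingular, so the perturbation changes its solution by $O(\eta)$.

Take any two-state design. At each time, label its two states bijectively by $\pm1$ so that the label $S_t$ satisfies $d_t:=\Pr(S_t\ne X_t)\le1/2$. Put $I_t=0$ if both $g_t$ and $l_t$ are the toggle rule in these labels, and $I_t=1$ otherwise. Define $\zeta_t:=\Pr(Z_t\ne\mathbf 1\{X_t\ne S_{t-1}\})$ and
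$$\Gamma_t:=\Pr(\hat X_t\ne X_t)+\mathbb E\Psi(X_t,S_t)-\mathbb E\Psi(X_{t-1},S_{t-1})-D'.$$
Then $\langle\Gamma_t\rangle=\mathcal J-D'$.

If $I_t=0$, using the input opposite to the toggle design's raises the conditional expectation of the error indicator plus $\Psi$ by $s(1+\theta)+O(\eta)$. So for small $\eta$, (22) gives
$$\Gamma_t\ge s\zeta_t\qquad\text{if }I_t=0. \tag{23}$$

For a general $t$, modify the law of this one stage as follows. Make $X_{t-1}$ uniform by moving mass $O(\eta)$ from values $(x,\sigma)$ of $(X_{t-1},S_{t-1})$ to $(-x,-\sigma)$. This preserves $d_{t-1}$. Use the unperturbed source transition and channel, and keep the conditional law of $Z_t$ given $(X_t,S_{t-1})$. The resulting joint law differs from the true one by $O(\eta)$.

Under the modified law, and with the unperturbed $\Psi$ and $D^*$, the expression for $\Gamma_t$ equals
$$\big[\Pr(\hat X_t\ne X_t)-a(p+\lambda d_{t-1})\big]+\theta\big[\Pr(S_t\ne X_t)-a(p+\lambda d_{t-1})\big].$$
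As in Lemma 6, both memory states have weight $w=1/2-d_{t-1}\ge0$. By Lemma 1 both brackets are nonnegative, and if $I_t=1$ their sum is at least $c_1\lambda(1/2-d_{t-1})$. Returning to the true law, we obtain
$$\begin{aligned}\Gamma_t&\ge c\,(d_t-a/2)^+-C\eta&&\text{for all }t,\\ \Gamma_t&\ge c\,(1/2-d_{t-1})-C\eta&&\text{if }I_t=1.\end{aligned} \tag{24}$$

Since $1/2-a/2=s/2$, for small $\eta$ these give $cI_t\le\Gamma_{t-1}^++\Gamma_t^+$ for $t\ge2$. Also $\Gamma_t^+\le\Gamma_t+C\eta I_t$ by (23) and (24). Sum these two inequalities over $t$ and decrease $\eta$ to absorb the terms $C\eta I_t$. Together with $\zeta_t\le\Gamma_t^+/s+I_t$, this yields
$$\langle I_t\rangle+\langle\zeta_t\rangle\le C(\mathcal J-D'). \tag{25}$$

Finally let $L=\lceil\delta^{-1/2}\rceil$, and let $\tau$ range over $t-L,\dots,t-1$. If all these $I_\tau$ vanish, Lemma 2 with $U=S_{t-L-1}$ gives $\zeta_t\ge c\delta\sum_\tau\Pr(Z_\tau=1)$, because $\delta L\le2$. For $\eta\le p/2$ we have $\Pr(Z_\tau=1)\ge p/2-\zeta_\tau$. Thus for every $t>L$,
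$$\zeta_t\ge c\delta\Big(\frac{Lp}2-\sum_\tau\zeta_\tau-L\sum_\tau I_\tau\Big),$$
the right side being negative if some $I_\tau=1$. Averaging and using $\delta L^2\le4$ gives $\langle I_t\rangle+\langle\zeta_t\rangle\ge c\sqrt\delta$. By (25), $\mathcal J\ge D_2(Q_0)+c\sqrt\delta$. □

## V. Discussion and Conclusion

In the on–off system, the optimal code for noiseless feedback is differential. One feedback error can reverse the meaning of all later transmissions, and neither terminal can detect it. Refreshing a differential code is a familiar remedy. Lemmas 4–6 show that no other use of the encoder's beliefs or the receiver's memory improves on well-timed resets by more than a constant factor.

The order of the loss depends on when the receiver can reset. For $p=1/4$, $\varepsilon=1/2$ and $s=1/4$, the results read as follows.

| Receiver | Order of the loss as $\delta\downarrow0$ |
|---|---|
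| Time invariant, any fixed finite $m\ge2$ | $1$ |
| Time varying, $m=2$ | $\delta^{1/2}$ |
| Time varying, any fixed finite $m\ge3$ | $\delta^{2/3}\ln^{1/3}(1/\delta)$ |
| Unrestricted memory | $\delta^{2/3}$ |

All four classes have the same optimal distortion at $\delta=0$. The value of a clock and of additional memory here is therefore due entirely to the feedback noise.

We have not determined the leading constants or exactly optimal designs for $\delta>0$. The lower bounds concern passive feedback, and for $m\ge3$ they use the symmetry of the source. With an asymmetric source, a receiver with enough memory may be able to detect a reversal statistically. The order of the loss in that case remains open.
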